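\documentclass[reqno]{amsart}
\usepackage[ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\usepackage{amssymb,amsmath,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}_{\infty}}
\newcommand{\Id}{\mathcal{I}_d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\rint}[1]{\rho_{\mathrm{int},#1}}
\newcommand{\rext}[1]{\rho_{\mathrm{ext},#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the main theorem of Liu and Zamani on
opacity-preserving finite abstractions of interconnected systems. For a finite
network of incrementally input-to-state stable systems under a cyclic
small-gain condition, the theorem asserts that the competing inequalities on
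the local quantization parameters can be met for any positive precision. The
original proof rests on the existence theorem for $\Omega$-paths and on a
decomposition of the network into strongly connected components. We obtain all
the parameters from a single non-increasing sequence of vectors, using neither
of these tools. The theorem also allows the local parameters to be taken from a
particular algorithm, which needs an $\Omega$-path as input. We prove this form
too, building the path by a brief induction. Neither proof uses any external
result beyond elementary calculus.
\end{abstract}

\title[Quantization of opacity-preserving finite abstractions]{A short proof of
the small-gain quantization theorem for opacity-preserving finite abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The signals emitted by a cyber-physical system can betray information about its
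state to anyone who observes them. \emph{Opacity} is the requirement that an
observer can never be certain that a secret behavior has occurred. The notion
comes from the study of cryptographic protocols \cite{Mazare} and has a
well-developed theory for discrete-event systems \cite{Lafortune}. For
continuous state sets, Yin, Zamani and Liu \cite{Yin} introduced approximate
opacity and showed how to verify it on a finite abstraction.

Since the size of an abstraction is exponential in the state dimension, Liu and
Zamani \cite{LZ} proposed to abstract a network one subsystem at a time. Their
construction imposes two families of inequalities. Each subsystem has to
tolerate the errors of its neighbors, and after doing so it must have some
margin left for its own quantization. The main theorem
\cite[Theorem~5.6]{LZ} states that, for incrementally input-to-state stable
subsystems under a cyclic small-gain condition, both families can be satisfied
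for any precision, with local parameters supplied by \cite[Algorithm~1]{LZ}.

The difficulty is to create a \emph{strictly} positive margin at every subsystem
at once. In \cite{LZ}, this is delegated to the theorem of Dashkovskiy, R\"uffer
and Wirth \cite[Theorem~5.2]{DRW} on $\Omega$-paths, that is, $\KK$ curves along
which the gain operator $\Gamma$ decreases every coordinate strictly. The
construction in \cite{DRW} relies on the Knaster--Kuratowski--Mazurkiewicz
theorem. The simplest substitute we know in the literature is the formula
$\max_{0\le k<N}\Gamma^k(r\one)$ of Karafyllis and Jiang \cite{KJ}, where $N$ is
the number of subsystems; see also \cite[Theorem~3]{Ruffer17}. That formula can
leave some subsystems with zero margin (see Section~\ref{sec:ex}). The usual
remedy is a further argument showing that the gains can be enlarged without
violating the small-gain condition, cf.\ \cite{LHJ}. The quantization parameters
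are then extracted from the resulting path.

Here, we dispense with the path. We begin with every subsystem at the desired
precision. We then repeatedly replace each local precision by the one that the
subsystem can attain, truncated at the desired value, and halve the quantization
step. The precisions never increase, and the small-gain condition forces them to
tend to zero. The first step that needs no truncation solves the problem. This
is the entire proof of Theorem~\ref{thm:main}, which establishes the existence
of all the parameters. The statement in \cite{LZ} also names the algorithm that
produces the local ones, and that algorithm asks for $\Omega$-paths as input. In
Section~\ref{sec:scc}, we construct them directly by eliminating one subsystem at
a time, and obtain the theorem in its literal form (Theorem~\ref{thm:scc}). The
two proofs are independent of each other.

Several ingredients have precedents. Passing to the limit along a decreasing
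orbit is the argument of \cite[Lemma~2.2]{KJ}. Following maximizing edges until
they close a cycle is a standard way to use the cycle condition, cf.\
\cite[Theorem~6.4]{Ruffer10} and the recent study \cite{Gershuni} of non-strict
monotone inequalities on graphs. Points of strict decay are computed by
simplicial homotopy methods in \cite{RW,GW}. In \cite{GW} they arise as fixed
points of a modified gain operator, and in \cite{KZ} an augmented gain operator
takes the place of topological arguments. Iterating $\Gamma$ itself need not
produce a point of strict decay \cite[Example~3]{RW}; our observation is that a
truncation combined with a vanishing perturbation does. The induction in
Section~\ref{sec:scc} is Fourier--Motzkin elimination carried out on $\KK$
functions. It combines the reduced gains of inductive proofs of the cyclic
small-gain theorem \cite{JW} with the choice of an intermediate function made in
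\cite{JMW} for two subsystems.

\section{Notation and Preliminaries}

\subsection{Notation}
We write $I=\{1,\dots,N\}$, $\one$ for the vector of ones, and $\Vert\cdot\Vert$
for the infinity norm. Inequalities and minima of vectors are taken entrywise,
and $\max\varnothing=0$. The class $\KK$ consists of the increasing
homeomorphisms of $\R_{\ge0}$, and $\Id$ is the identity. This class is closed
under composition, inversion, averaging, and finite maxima and minima. For
functions on $\R_{\ge0}$, the notation $\alpha<\beta$ means that
$\alpha(r)<\beta(r)$ for every $r>0$.

\subsection{Discrete-time control systems}
We work in the setting of \cite[Section~5]{LZ}. A network consists of subsystems
\[
\Sigma_i:\qquad x_i^+=f_i(x_i,u_i,w_i),\qquad y_i=h_i(x_i),\qquad i\in I.
\]
Here $u_i$ is an external input, while $w_i$ is made of output components of the
subsystems in a set $\Pre(i)\subseteq I\setminus\{i\}$. These sets define the
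directed graph of the network. A \emph{cycle} is a sequence $(i_1,\dots,i_m)$ of
distinct vertices with $i_{l+1}\in\Pre(i_l)$ for $1\le l\le m$, where
$i_{m+1}=i_1$.

Throughout, each $\Sigma_i$ is incrementally input-to-state stable, with a
Lyapunov function $\mathcal G_i$ and $\KK$ functions
$\underline\alpha_i,\overline\alpha_i,\kappa_i,\rint{i},\rext{i},\hat\gamma_i,\alpha_i$
such that, for all states and inputs,
\begin{gather*}
\underline\alpha_i(\Vert x-x'\Vert)\le\mathcal G_i(x,x')\le\overline\alpha_i(\Vert x-x'\Vert),
\qquad \alpha_i(\Vert h_i(x)-h_i(x')\Vert)\le\mathcal G_i(x,x'),\\
\mathcal G_i(x,x')\le\mathcal G_i(x,x'')+\hat\gamma_i(\Vert x'-x''\Vert),\\
\begin{aligned}
\mathcal G_i(f_i(x,u,w),f_i(x',u',w'))\le{}&\mathcal G_i(x,x')-\kappa_i(\mathcal G_i(x,x'))\\
&+\rint{i}(\Vert w-w'\Vert)+\rext{i}(\Vert u-u'\Vert).
\end{aligned}
\end{gather*}
Only the graph and the $\KK$ functions enter the results below.

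\subsection{Finite abstractions}
The abstraction of $\Sigma_i$ in \cite{LZ} replaces the states, the external
inputs and the internal inputs from $\Sigma_j$ by grids of steps $\eta_i$,
$\mu_i$ and $\phi_{ij}$. These are the \emph{quantization parameters}. There are
also two \emph{local parameters}: the precision $\varpi_i$, which bounds
$\mathcal G_i$ on related states, and the tolerance $\vartheta_i$, which bounds
the mismatch of internal inputs. The precision of the network is
$\max_i\varpi_i$. For all $i\in I$ and $j\in\Pre(i)$, the parameters must satisfy
\begin{gather}
\alpha_j^{-1}(\varpi_j)+\phi_{ij}\le\vartheta_i,\label{eq:C1}\\
\eta_i\le\min\bigl\{\hat\gamma_i^{-1}\bigl[\kappa_i(\varpi_i)-\rint{i}(\vartheta_i)-\rext{i}(\mu_i)\bigr],\
\overline\alpha_i^{-1}(\varpi_i)\bigr\},\label{eq:C2}
\end{gather}
where the term in square brackets is required to be nonnegative.

Condition \eqref{eq:C1} is the hypothesis of the compositionality results in
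\cite[Section~4]{LZ}. Condition \eqref{eq:C2} is the hypothesis shared by
\cite[Theorems~5.2--5.4]{LZ}, which concern initial-state, current-state and
infinite-step opacity. Those results motivate the two conditions, but we neither
use nor reprove them. The main theorem of \cite{LZ} is the statement that
\eqref{eq:C1} and \eqref{eq:C2} can hold together. As the conditions are the same
for the three notions of opacity, one proof covers all three.

\section{Design of Quantization Parameters}\label{sec:main}

Define the gains $\gamma_{ij}=\kappa_i^{-1}\circ\rint{i}\circ\alpha_j^{-1}$ for
$j\in\Pre(i)$, and $\gamma_{ij}=0$ otherwise.

\begin{assumption}\label{ass:sg}
Every cycle $(i_1,\dots,i_m)$ satisfies
$\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\cdots\circ\gamma_{i_mi_1}<\Id$.
\end{assumption}

In \cite[Assumption~5.5]{LZ}, this inequality is imposed on every sequence of
vertices of a strongly connected component whose length is at most the size of
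that component. Every cycle is such a sequence, so that assumption implies
Assumption~\ref{ass:sg}.

We give all quantization parameters a common value $\tau$ and collect the local
precisions in a vector $s$. For $s\in\R^N_{\ge0}$ and $\tau\ge0$, let
\begin{align*}
\Theta_i(s,\tau)&=\tau+\max_{j\in\Pre(i)}\alpha_j^{-1}(s_j),\\
F_i(s,\tau)&=\max\bigl\{\kappa_i^{-1}\bigl(\rint{i}(\Theta_i(s,\tau))+\rext{i}(\tau)+\hat\gamma_i(\tau)\bigr),\
\overline\alpha_i(\tau)\bigr\}.
\end{align*}
With the choice
\begin{equation}\label{eq:choice}
\varpi_i=s_i,\qquad\vartheta_i=\Theta_i(s,\tau),\qquad\eta_i=\mu_i=\phi_{ij}=\tau,
\end{equation}
condition \eqref{eq:C1} holds by the definition of $\Theta_i$, and condition
\eqref{eq:C2}, solved for $\varpi_i$, reads $F_i(s,\tau)\le s_i$. The map
$F=(F_1,\dots,F_N)$ is continuous and non-decreasing in $(s,\tau)$, and
$F_i(s,0)=\max_{j\in\Pre(i)}\gamma_{ij}(s_j)$. Thus $F(\cdot,0)$ is the gain
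operator $\Gamma$ of the introduction.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{A precision $\varpi>0$ and an upper bound $\tau_0>0$ on the grid steps.}
\KwOutput{The parameters \eqref{eq:choice} for the final pair $(s,\tau)$.}
$s:=\varpi\one$, $\tau:=\tau_0$\;
\While{$\Vert F(s,\tau)\Vert>\varpi$}{
$s:=\min\{\varpi\one,F(s,\tau)\}$\;
$\tau:=\tau/2$\;}
\caption{Design by truncated iteration}\label{alg:new}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:sg} hold and let $\varpi,\tau_0>0$. Then
Algorithm~\ref{alg:new} terminates. The parameters it returns are positive,
satisfy \eqref{eq:C1} and \eqref{eq:C2}, and have $\max_i\varpi_i=\varpi$.
\end{theorem}

\begin{proof}
Run the loop without its stopping test:
\[
\tau_k=2^{-k}\tau_0,\qquad s^0=\varpi\one,\qquad
s^{k+1}=\min\{\varpi\one,F(s^k,\tau_k)\}.
\]
All entries are positive, since
$F_i(s^k,\tau_k)\ge\overline\alpha_i(\tau_k)>0$. As $s^1\le s^0$ and $F$ is
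non-decreasing, induction gives $s^{k+1}\le s^k$ for all $k$. Hence $s^k$
converges to some $z\ge0$, and by continuity $z\le F(z,0)$.

We claim that $z=0$. If $z_i>0$, then $z_i\le\gamma_{ij}(z_j)$ for some
$j\in\Pre(i)$, and so $z_j>0$. Moving from $i$ to $j$ in this way until a vertex
repeats, we find a cycle with
\[
0<z_{i_1}\le\gamma_{i_1i_2}\circ\cdots\circ\gamma_{i_mi_1}(z_{i_1}),
\]
contrary to Assumption~\ref{ass:sg}.

Therefore $F(s^k,\tau_k)\to F(0,0)=0$, and there is a first $k$ with
$\Vert F(s^k,\tau_k)\Vert\le\varpi$. The algorithm stops at this $k$. No
truncation occurs there, so
\[
F(s^k,\tau_k)=s^{k+1}\le s^k.
\]
Thus \eqref{eq:choice} satisfies \eqref{eq:C2} as well as \eqref{eq:C1}. Finally,
$\Vert s^k\Vert=\varpi$, because either $k=0$ or some entry was truncated to
$\varpi$ in the preceding step.
\end{proof}

\begin{remark}
The grids in \cite{LZ} must also be fine enough for the sets being quantized,
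which is arranged by taking $\tau_0$ small. The proof uses the small-gain
inequality only at arguments in $(0,\varpi]$. It never inverts $\rint{i}$ or
$\rext{i}$, so these may be any continuous non-decreasing functions vanishing at
zero. We make no claim about the number of iterations or about the grids being
as coarse as possible.
\end{remark}

\section{Design along Strongly Connected Components}\label{sec:scc}

In this section, we prove the theorem with the local parameters taken from
\cite[Algorithm~1]{LZ}. We first construct the functions which that algorithm
needs. This is the step for which \cite{LZ} appeals to \cite{DRW}.

\begin{proposition}\label{prop:path}
Under Assumption~\ref{ass:sg}, there are $\sigma_1,\dots,\sigma_N\in\KK$ with
$\gamma_{ij}\circ\sigma_j<\sigma_i$ for all $i,j\in I$.
\end{proposition}

\begin{proof}
Call an $n\times n$ matrix $(g_{ij})$ with entries in $\KK\cup\{0\}$
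\emph{contractive} if every closed composition
$g_{i_1i_2}\circ\cdots\circ g_{i_mi_1}$, with $m\ge1$ and repeated indices
allowed, is $<\Id$. The matrix $(\gamma_{ij})$ is contractive. Indeed, a nonzero
closed composition with a repeated index contains a cycle as a block of
consecutive factors. Deleting that block does not decrease the composition, and
repeated deletions leave a single cycle.

We prove the claim for all contractive matrices by induction on $n$. For $n=1$,
take $\sigma_1=\Id$. For $n>1$, put
\[
g'_{ij}=\max\{g_{ij},\ g_{in}\circ g_{nj}\},\qquad i,j<n.
\]
Non-decreasing functions commute with maxima, so each closed composition for
$g'$ is a maximum of finitely many closed compositions for $g$. Hence $g'$ is
contractive, and there are $\sigma_1,\dots,\sigma_{n-1}\in\KK$ with
$g'_{ij}\circ\sigma_j<\sigma_i$. Set
\[
L=\max_{j<n}\,g_{nj}\circ\sigma_j,\qquad
U=\min_{i<n,\ g_{in}\ne0}g_{in}^{-1}\circ\sigma_i,\qquad
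\sigma_n=\tfrac12(L+U)\in\KK,
\]
with $U=L+\Id$ if the minimum has no terms. From
$g_{in}\circ g_{nj}\circ\sigma_j<\sigma_i$ we get $L<U$, hence $L<\sigma_n<U$.
These are the required inequalities for the pairs $(n,j)$ and $(i,n)$ with
$i,j<n$. The others follow from $g_{ij}\le g'_{ij}$ and $g_{nn}<\Id$.
\end{proof}

Algorithm~\ref{alg:LZ} is \cite[Algorithm~1]{LZ} with its four branches merged.
A design along strongly connected components appears earlier in \cite{Pola}. We
say that a component $C$ \emph{feeds} a vertex $l\notin C$ if $\Pre(l)$ meets $C$.
The processing order below exists because the components form an acyclic graph.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{A precision $\varpi>0$; functions $\sigma_i\in\KK$ with
$\gamma_{ij}\circ\sigma_j<\sigma_i$ whenever $i,j$ lie in the same component.}
\KwOutput{$\varpi_i>0$, $\vartheta_i>0$ and $\phi_{ij}\ge0$, for $i\in I$ and $j\in\Pre(i)$.}
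\ForEach{component $C$, after all vertices that it feeds have been treated}{
(a) If $C$ feeds no vertex, pick $r>0$ with $\max_{i\in C}\sigma_i(r)=\varpi$.
Otherwise pick $r>0$ with $\sigma_i(r)\le\alpha_i(\vartheta_l-\phi_{li})$ for all
$l\notin C$ and $i\in\Pre(l)\cap C$. For $i\in C$, put $\varpi_i=\sigma_i(r)$ and
$b_i=\rint{i}^{-1}(\kappa_i(\varpi_i))$.\;
(b) If $C=\{i\}$, pick $0<\vartheta_i<b_i$. Otherwise, for $i\in C$ and
$j\in P_i:=\Pre(i)\cap C$, pick
$\phi_{ij}<b_i-\max_{p\in P_i}\alpha_p^{-1}(\varpi_p)$, and put
$\vartheta_i=\max_{j\in P_i}\{\alpha_j^{-1}(\varpi_j)+\phi_{ij}\}$.\;
(c) For $i\in C$ and $j\in\Pre(i)\setminus C$, pick $\phi_{ij}<\vartheta_i$.\;}
\caption{The design procedure of Liu and Zamani}\label{alg:LZ}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~5.6]{LZ}}]\label{thm:scc}
Let Assumption~\ref{ass:sg} hold and let $\varpi>0$. Then the input functions of
Algorithm~\ref{alg:LZ} exist. For any such functions and any earlier choices,
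each step can be carried out, with all $\phi_{ij}$ positive and as small as
desired. Every output satisfies \eqref{eq:C1}, and satisfies \eqref{eq:C2} for
all sufficiently small $\eta_i,\mu_i>0$.
\end{theorem}

\begin{proof}
The input functions exist by Proposition~\ref{prop:path}. Step (a) is possible
because $\sigma_i\in\KK$ and because $\vartheta_l-\phi_{li}>0$ by an earlier step
(c). For $j\in\Pre(i)\cap C$, the inequality $\gamma_{ij}(\varpi_j)<\varpi_i$
says that $\alpha_j^{-1}(\varpi_j)<b_i$. So the bounds in step (b) are positive,
and that step yields $0<\vartheta_i<b_i$. In particular, step (c) is possible.

Condition \eqref{eq:C1} holds by step (b) if $i$ and $j$ lie in the same
component, and by step (a) for the component of $j$ otherwise. Finally,
$\vartheta_i<b_i$ means that $\kappa_i(\varpi_i)-\rint{i}(\vartheta_i)>0$, which
gives \eqref{eq:C2} for small $\eta_i$ and $\mu_i$.
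\end{proof}

\section{Example}\label{sec:ex}

Consider the network
\[
x_1^+=\tfrac12x_1+\sin x_2+u_1,\qquad x_2^+=\tfrac12x_2+\tfrac1{16}x_1+u_2,
\]
with $y_i=x_i\in[-4,4]$ and $u_i\in[-1,1]$. For $\mathcal G_i(x,x')=|x-x'|$ we
may take $\kappa_i(r)=r/2$ and $\rint{2}(r)=r/16$, with all other comparison
functions equal to $\Id$. Then $\gamma_{12}(r)=2r$ and $\gamma_{21}(r)=r/8$, so
Assumption~\ref{ass:sg} holds, and
\[
F(s,\tau)=\bigl(2s_2+6\tau,\ (s_1+33\tau)/8\bigr).
\]
For $\varpi=1$ and $\tau_0=0.08$, Algorithm~\ref{alg:new} runs as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
$k$&$\tau_k$&$s^k$&$F(s^k,\tau_k)$\\
\midrule
$0$&$0.08$&$(1,\ 1)$&$(2.48,\ 0.455)$\\
$1$&$0.04$&$(1,\ 0.455)$&$(1.15,\ 0.29)$\\
$2$&$0.02$&$(1,\ 0.29)$&$(0.70,\ 0.2075)$\\
\bottomrule
\end{tabular}
\end{center}
It returns $(\varpi_1,\varpi_2)=(1,0.29)$,
$(\vartheta_1,\vartheta_2)=(0.31,1.02)$ and the common grid step $0.02$. The
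construction in Proposition~\ref{prop:path} gives $\sigma_1(r)=r$ and
$\sigma_2(r)=5r/16$.

By contrast, the formula $\max\{r\one,\Gamma(r\one)\}$ with unmodified gains
gives the precisions $(2r,r)$. Condition \eqref{eq:C1} then forces
$\vartheta_1\ge r$. Hence $\kappa_1(\varpi_1)-\rint{1}(\vartheta_1)\le0$, and no
positive $\eta_1$ satisfies \eqref{eq:C2}.

\section{Conclusion}

We showed that, for a finite network under the cyclic small-gain condition, the
quantization inequalities of \cite{LZ} are solved by one truncated monotone
iteration. The strict margin that quantization requires is supplied by the grid
step itself, so no path has to be constructed and no gain has to be enlarged.
When the component-wise algorithm of \cite{LZ} is preferred, its input is
obtained by eliminating subsystems and taking midpoints.

\begin{thebibliography}{99}

\bibitem{Mazare}
L.~Mazar\'e, ``Using unification for opacity properties,'' in \emph{Proc.
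Workshop on Issues in the Theory of Security}, 2004.

\bibitem{Lafortune}
S.~Lafortune, F.~Lin, and C.~N. Hadjicostis, ``On the history of diagnosability
and opacity in discrete event systems,'' \emph{Annual Reviews in Control},
vol.~45, 2018.

\bibitem{Yin}
X.~Yin, M.~Zamani, and S.~Liu, ``On approximate opacity of cyber-physical
systems,'' \emph{IEEE Trans. Automat. Control}, vol.~66, no.~4, 2021.

\bibitem{LZ}
S.~Liu and M.~Zamani, ``Compositional synthesis of opacity-preserving finite
abstractions for interconnected systems,'' arXiv:2004.00131, 2020.

\bibitem{DRW}
S.~N. Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth, ``Small gain theorems for
large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J.
Control Optim.}, vol.~48, no.~6, 2010.

\bibitem{KJ}
I.~Karafyllis and Z.-P. Jiang, ``A vector small-gain theorem for general
non-linear control systems,'' \emph{IMA J. Math. Control Inform.}, vol.~28,
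no.~3, 2011. Numbering as in arXiv:0904.0755.

\bibitem{Ruffer17}
B.~S. R\"uffer, ``Nonlinear left and right eigenvectors for max-preserving
maps,'' arXiv:1609.06217, 2016.

\bibitem{LHJ}
T.~Liu, D.~J. Hill, and Z.-P. Jiang, ``Lyapunov formulation of ISS
cyclic-small-gain in continuous-time dynamical networks,'' \emph{Automatica},
vol.~47, no.~9, 2011.

\bibitem{Ruffer10}
B.~S. R\"uffer, ``Monotone inequalities, dynamical systems, and paths in the
positive orthant of Euclidean $n$-space,'' \emph{Positivity}, vol.~14, no.~2,
2010.

\bibitem{Gershuni}
E.~Gershuni, ``Closed-walk criteria for equations and inequalities on graphs,''
arXiv:2612.11522, 2026.

\bibitem{RW}
B.~S. R\"uffer and F.~R. Wirth, ``Stability verification for monotone systems
using homotopy algorithms,'' arXiv:1005.0741, 2010.

\bibitem{GW}
R.~Geiselhart and F.~R. Wirth, ``Numerical construction of LISS Lyapunov
functions under a small gain condition,'' arXiv:1105.1922, 2011.

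\bibitem{KZ}
C.~Kawan and M.~Zamani, ``A small-gain theory for infinite networks via
infinite-dimensional gain operators,'' arXiv:2112.05809, 2021.

\bibitem{JW}
Z.-P. Jiang and Y.~Wang, ``A generalization of the nonlinear small-gain theorem
for large-scale complex systems,'' in \emph{Proc. 7th World Congress on
Intelligent Control and Automation}, 2008.

\bibitem{JMW}
Z.-P. Jiang, I.~M.~Y. Mareels, and Y.~Wang, ``A Lyapunov formulation of the
nonlinear small-gain theorem for interconnected ISS systems,''
\emph{Automatica}, vol.~32, no.~8, 1996.

\bibitem{Pola}
G.~Pola, P.~Pepe, and M.~D. Di~Benedetto, ``Compositional symbolic models for
networks of incrementally stable control systems,'' arXiv:1404.0048, 2014.

\end{thebibliography}
\end{document}
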